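# The Price of Polynomial Time in Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal sample complexity of each instance is known for a wide class of pure exploration problems, including problems with infinitely many answers. The general algorithms that attain it are not computationally efficient. We show that efficiency can cost essentially everything that instance-optimality gains. Assume NP ⊄ BPP and fix any $\eta>0$. When regressing a monotone, convex, Lipschitz function of $K$ means, efficient algorithms lose a factor $K^{1-\eta}$, and uniform sampling nearly matches this. When learning a correlated equilibrium of a game with $m$ actions, they lose a factor $m^{1-\eta}$, although the optimal test of any given answer is easy to compute. Finally, there are tabular MDPs with $S$ states on which $S^{\eta}$ episodes suffice, while efficient algorithms need $S^{1-\eta}$, nearly the minimax rate.

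## 1 INTRODUCTION

In fixed-confidence pure exploration, a learner samples $K$ unknown distributions until it can answer a question about them with error probability at most $\delta$. Its cost on an instance $\mu$ is governed by a characteristic time $T^*(\mu)$: as $\delta\to0$, about $T^*(\mu)\log(1/\delta)$ samples are necessary and sufficient. This was shown by Garivier and Kaufmann (2016) for best-arm identification, by Degenne and Koolen (2019) for finitely many correct answers, and by Poiani, Bernasconi and Celli (2026) for regular problems with infinitely many.

The general algorithms solve two non-convex problems. They *select* the correct answer that is cheapest to verify, and they *certify* it by finding the closest model for which it is wrong. Poiani et al. ask whether efficient algorithms exist for specific classes, such as regression of a continuous function. Al-Marjani, Tirinzoni and Kaufmann (2023) ask a similar question for tabular reinforcement learning.

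The question matters most when the noiseless problem is easy, so that any hardness comes from saving samples. We study three problems of this kind.

### 1.1 Contributions

Our lower bounds assume NP ⊄ BPP. They apply to every polynomial-time learner, for constant as well as exponentially small $\delta$.

**(i)** For regression of explicitly given monotone convex functions, efficient learners need $K^{1-\eta}\log(1/\delta)$ samples on instances with $T^*\le K^\eta$ (Theorem 1). Uniform sampling is always within a factor $\tilde O(K)$ of the optimum (Theorem 4), so the exponent is tight. Here the obstacle is certification.

**(ii)** For correlated equilibria of two-player games, efficient learners lose a factor $m^{1-\eta}$ (Theorem 2). Here certification is easy and the obstacle is selection, which arises only with multiple correct answers.

**(iii)** In unstructured tabular MDPs with two actions, the gap is $S^\eta$ against $S^{1-\eta}$ episodes (Theorem 3). Thus the efficient sample complexity is not bounded by any polynomial in the optimal one, the horizon and $1/\epsilon$.

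**Additional Related Works.** Efficient and asymptotically optimal algorithms exist for $\epsilon$-best-arm identification (Jourdan et al., 2023) and combinatorial semi-bandits (Tzeng et al., 2023). For MDPs, Al Marjani and Proutiere (2021) observed that the lower-bound program is non-convex, and the algorithm of Wagenmaker and Jamieson (2022) enumerates policies. Boone and Maillard (2025) proved that evaluating the regret lower bound is hard for general classes of MDPs. Kane et al. (2022) proved a computational–statistical gap under linear function approximation, with exponentially many states. Like them, we decide satisfiability by simulating a learner, but our MDPs are small enough to be written down.

Our main tool is related to Minimum Monotone Satisfying Assignment (Alekhnovich et al., 2001). The published hardness factors we know for that problem are subpolynomial (Dinur and Safra, 2004), rely on planted conjectures (see Chlamtáč et al., 2023), or allow negation gates (Umans, 1999). We therefore prove what we need directly. We borrow self-composition from Alekhnovich et al., and a list-recovery argument for folded Reed–Solomon codes from Guruswami and Rudra (2008) and Guruswami, Umans and Vadhan (2009). Fingerprinting and recursive halving are standard in interactive proofs. Hardness of small-support equilibria goes back to Gilboa and Zemel (1989).

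## 2 PRELIMINARIES

**Mathematical Background.** We write $\Delta_N$ for the probability simplex in $\mathbb R^N$. A *circuit* is a directed acyclic multigraph with one root. Each sink is one of $K$ inputs or a rational constant in $[0,1]$. Every other vertex is a *choice* vertex, which takes the maximum of its children, or a *chance* vertex, which takes their average.

The root computes a function $f:[0,1]^K\to[0,1]$ that is monotone, convex and 1-Lipschitz in the sup norm. It is the optimal expected payoff of a player who moves at choice vertices and receives the value of the sink reached. The *loss* of a vertex is one minus its value. A circuit is *normal* if its constants are 0 or 1, all non-sinks have out-degree two, and all root-to-sink paths have equal length.

**Learning Model.** Arms are unit-variance Gaussians with means $\mu\in\Theta^K$, where $\Theta$ is $[0,1]$ or $[-1,1]$. The set of correct answers is $\mathcal X^\star(\mu)$. The learner samples one arm per round and answers at a stopping time $\tau$. It is *$\delta$-correct* if, on every model, it returns an incorrect answer with probability at most $\delta$.

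**Alternative Models.** Let $\neg x=\{\lambda\in\Theta^K:x\notin\mathcal X^\star(\lambda)\}$, assumed non-empty. Then
$$T^*(\mu)^{-1}=\sup_{x\in\mathcal X^\star(\mu)}\ \sup_{\omega\in\Delta_K}\ \inf_{\lambda\in\neg x}\ \sum_k\omega_k\frac{(\mu_k-\lambda_k)^2}{2}.$$

**Efficiency.** A randomized algorithm is *efficient* if its first $N$ rounds take time polynomial in $N$, in $\log(1/\delta)$ and in the size of the problem description. The description lists the arms or states, and observations are read bit by bit.

Throughout, $\delta\in(0,1/16]$ is any rational computable in polynomial time from the description. It may be constant, or as small as $2^{-\mathrm{poly}(\text{size})}$.

## 3 LOWER BOUNDS

In this section we assume NP ⊄ BPP and fix $\eta>0$.

### 3.1 Regression of Continuous Functions

In *circuit regression*, $\Theta=[0,1]$, the learner is given a circuit for $f$ and an accuracy $\epsilon$, and $\mathcal X^\star(\mu)=\{x\in[0,1]:|x-f(\mu)|\le\epsilon\}$. These problems are regular in the sense of Poiani et al., so their algorithm attains $T^*(\mu)$ asymptotically.

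**Theorem 1 (Regression).** *For every efficient $\delta$-correct algorithm for circuit regression, there are instances with arbitrarily large $K$ and $\epsilon\ge K^{-\eta}$ such that*
$$T^*(\mu)\le K^\eta\qquad\text{and}\qquad \mathbb E_\mu[\tau]\ge K^{1-\eta}\log(1/\delta).$$

Since $\log(1/\delta)$ may be any polynomial, the theorem also excludes guarantees of the form
$$\mathbb E_\mu[\tau]\le K^{1-c}\,T^*(\mu)\log(1/\delta)+\mathrm{poly}(\text{size},1/\epsilon,T^*)\log^{1-c}(1/\delta),\qquad c>0.$$
Theorems 2 and 3 exclude polynomial remainders in the same way. Some bound on the remainder is necessary, because otherwise a learner could idle for exponentially many rounds while it computes.

### 3.2 Correlated Equilibria

Here $\Theta=[-1,1]$ and the arms are the entries of the payoff matrices $A,B$ of a two-player game. A distribution $p$ on action pairs is an *$\epsilon$-correlated equilibrium* if, for all rows $i,i'$ and all columns $l,l'$,
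$$\sum_jp_{ij}(A_{i'j}-A_{ij})\le\epsilon,\qquad\sum_kp_{kl}(B_{kl'}-B_{kl})\le\epsilon.$$
Such a $p$ can be found by linear programming. For fixed $p$, the set $\neg p$ is a union of polynomially many convex sets. The oracle weights and the stopping statistic of $p$ therefore reduce to convex programs.

**Theorem 2 (Correlated Equilibria).** *For every efficient $\delta$-correct algorithm for this problem, there are games with at most $m$ actions per player, $m$ arbitrarily large and $\epsilon\ge m^{-7}$, such that $T^*(\mu)\le\mathrm{poly}(m)$ and*
$$\mathbb E_\mu[\tau]\ge m^{1-\eta}\,T^*(\mu)\log(1/\delta).$$

### 3.3 Tabular Reinforcement Learning

An MDP has two actions and $S$ states in total, arranged in $H$ layers, with a single initial state. Each state–action pair has an unknown reward distribution on $[0,1]$ and an unknown transition law on the next layer. A round is one episode.

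We consider two tasks: returning an $\epsilon$-optimal policy, possibly randomized, and estimating the optimal value within $\epsilon$. Standard efficient algorithms solve the first task with $S\cdot\mathrm{poly}(H,1/\epsilon,\log(S/\delta))$ episodes on every MDP (e.g., Zhang et al., 2024). Monte Carlo evaluation then solves the second within the same bound.

**Theorem 3 (Tabular MDPs).** *There is a family of MDPs, with $H=O(\log^2S)$ and accuracies $\epsilon\ge S^{-\eta}$, such that the following hold for both tasks.*

*(i) One algorithm, which is $\delta$-correct on all MDPs and efficient given a SAT oracle, has $\mathbb E[\tau]\le S^\eta\log(1/\delta)$ on every member of the family.*

*(ii) Every efficient $\delta$-correct algorithm has $\mathbb E[\tau]\ge S^{1-\eta}\log(1/\delta)$ on infinitely many members. This holds even if it knows the transitions and may sample any state–action pair.*

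## 4 A MATCHING UPPER BOUND

A *box oracle* receives a product of intervals in $\Theta^K$. It returns an answer that is correct throughout the box, if one exists. For monotone regression, it only has to evaluate $f$ at two corners. For correlated equilibria, it solves a linear program.

**Theorem 4 (Uniform Sampling).** *Given a polynomial-time box oracle, there is an efficient $\delta$-correct algorithm that samples uniformly and satisfies*
$$\mathbb E_\mu[\tau]=O\big(K\,T^*(\mu)\log(KT^*(\mu)/\delta)\big).$$

By Theorem 1, no efficient algorithm for circuit regression improves this worst-case ratio by a power of $K$.

## 5 THE CONSTRUCTION

A *formula* is a CNF with $n$ variables and $n$ clauses, where $n$ is a power of two. It is described by its clause–literal incidence table. By padding, satisfiability of formulas is NP-complete.

Fix a power of two $t\ge4$, to be chosen large in terms of $\eta$, and set
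$$q=n^t,\qquad Q=q^t,\qquad\alpha=q^{-2}.$$
Note that $\alpha^t=Q^{-2}$. Implicit constants may depend on $t$, and $n$ is always sufficiently large.

**Lemma 1 (Hard Circuits).** *From a formula $\varphi$ one can compute in polynomial time a normal circuit $C_\varphi$ with $K$ inputs, $Q\le K\le q^2Q$, at most $Q^{16}$ vertices and edges, and depth $D=O(\log^2n)$. It has the following properties.*

*(a) Only the constants depend on $\varphi$, and $2n^2$ of them list its incidence table. Each vertex is reached by some strategy with probability at least $Q^{-5}$, and each input with probability at least $\alpha$. Every strategy ends at an input with probability at least $1/8$.*

*(b) If $\varphi$ is satisfiable, the inputs can be partitioned into $Q$ sets $I_\sigma$ of equal size such that, for each $\sigma$, some strategy surely ends at a constant 1 or in $I_\sigma$.*

*(c) Let $\varphi$ be unsatisfiable and $\zeta\in(0,1]$. If fewer than $\alpha K$ inputs have loss below $\zeta$, then the root has loss at least $\alpha\zeta$.*

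**Proof Sketch of Lemma 1.** The player announces a short fingerprint of an assignment and defends it while the variables are repeatedly halved. Many assignments share a fingerprint, so this alone does not bind the player. At each step, however, the player may be asked for a random sketch of the current block, and that sketch indexes an input. If few inputs pay well, few assignments to each block have well-paying sketches. A random fingerprint separates these candidates, so the player is bound to one assignment.

**The Tower.** We also compose $C_\varphi$ with itself. Take one copy for each word $w\in[K]^i$ with $0\le i<t$, and identify input $k$ of copy $w$ with the root of copy $wk$. The remaining inputs, indexed by words of length $t$, are the *targets*. Since $K^t\le Q^{t+2}$, the numbers of vertices and edges of this *tower* lie between $Q^t$ and $2Q^{t+17}$.

**Proof Sketch of Theorem 3.** The learner must verify that entering the tower is worse than a safe action. If $\varphi$ is satisfiable, improving any one of $Q^t$ disjoint sets of targets would make entering better, so verification takes about $Q^t$ episodes. If $\varphi$ is unsatisfiable, entering can only be better when a $Q^{-O(1)}$ fraction of some level has been altered. Random spot checks then suffice. An efficient learner that stopped early in the second case would decide satisfiability.

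## 6 FUTURE WORK

For correlated equilibria, our bounds on the price of efficiency are $m^{1-\eta}$ and $\tilde O(m^2)$, and we have not closed this gap. Theorem 3 uses accuracy $S^{-\eta}$ rather than constant accuracy. It also uses bounded rewards, so it does not address the closed-form bound that Al-Marjani et al. (2023) derive for Gaussian rewards with unrestricted means. Finally, our reductions do not apply to zero-sum games, where an efficient and exactly optimal algorithm may still exist.

# Supplementary Material

## A Proof of Lemma 1

### A.1 List Recovery

For $z\in\mathbb F_2^n$, let $p_z(X)=\sum_{i=1}^nz_iX^{i-1}$. Fix a generator $\gamma$ of $\mathbb F_q^\times$. For $y\in\mathbb F_q$, define the *sketch*
$$h_y(z)=\big(p_z(y),p_z(\gamma y),\dots,p_z(\gamma^{t-1}y)\big)\in\mathbb F_q^t.$$
The next argument is that of Guruswami, Umans and Vadhan, with our parameters.

**Lemma 2.** *Let $T\subseteq\mathbb F_q\times\mathbb F_q^t$ with $|T|\le nQ/q$. At most $Q$ vectors $z$ satisfy $(y,h_y(z))\in T$ for at least $q/2$ values of $y$.*

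*Proof.* Put $b=q/(4nt)$. Consider polynomials $R(X,Z_0,\dots,Z_{t-1})$ over $\mathbb F_q$ of degree below $q/4$ in $X$ and below $b$ in each $Z_i$. They form a space of dimension $(q/4)b^t=Q/(4(4t)^t)>|T|$. Hence some nonzero $R$ vanishes on $T$.

The polynomial $E=X^{q-1}-\gamma$ is irreducible, because a root $\xi$ has the $q-1$ distinct conjugates $\xi^{q^i}=\gamma^i\xi$. In particular, $E$ has no root in $\mathbb F_q$. After dividing $R$ by a power of $E$, we may therefore assume $E\nmid R$.

For $z$ as in the statement, $R(X,p_z(X),\dots,p_z(\gamma^{t-1}X))$ has degree below $q/4+tbn=q/2$ and at least $q/2$ roots. So it is zero. In the field $\mathbb F_q[X]/(E)$ we have $p_z(\gamma^iX)=p_z(X)^{q^i}$. Thus $p_z$ is a root of
$$R(X,Z,Z^q,\dots,Z^{q^{t-1}})\bmod E.$$
Since $b\le q$, this polynomial in $Z$ is nonzero and has degree below $Q$. Distinct vectors $z$ give distinct residues, since $n<q$. ∎

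### A.2 The Circuit

Let $\mathbb F'$ be the field with $n^2Q^4$ elements. For $r\in\mathbb F'$, define the *fingerprint* $g_r(z)=p_z(r)$. A *probe* is one of the maps $h_y$, or one of the maps $e_i(z)=(z_i,0,\dots,0)\in\mathbb F_q^t$. All fields have characteristic two, so fingerprints and probes are additive.

Arrange the variables at the leaves of a complete binary tree with root $o$. An internal node $v$ has children $v_0,v_1$. Write $z_v$ for $z$ with all coordinates outside the subtree of $v$ set to zero.

The inputs are the triples $(v,y,s)$ with $v$ internal, $y\in\mathbb F_q$ and $s\in\mathbb F_q^t$. Hence $K=(n-1)qQ$. We describe the circuit as a game in which all draws are uniform. Once $\sigma$ and $r$ are fixed, every non-input position records them.

**Opening.** The player picks $\sigma\in\mathbb F_q^t$, chance draws $r\in\mathbb F'$, and the player picks $a\in\mathbb F'$. Chance draws a clause $j$, and the player picks $(i,b)\in[n]\times\{0,1\}$. A coin is tossed.

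- On heads, the game ends at the *literal sink* $(j,i,b)$, shared by all $\sigma,r,a$. Its constant is 1 exactly when setting variable $i$ to $b$ satisfies clause $j$.
- On tails, play moves to $\mathrm{Claim}(o,a,e_i,(b,0,\dots,0))$.

**Claim$(v,a,\ell,s)$.** If $v$ is a leaf, this position is a constant. It equals 1 exactly when $(a,s)=(g_r(z),\ell(z))$ for one of the two vectors $z$ supported on $v$. If $v$ is internal, a coin is tossed.

- On heads, play moves to $\mathrm{Split}(v,a,\ell,s)$.
- On tails, chance draws $y\in\mathbb F_q$ and the player picks $s'\in\mathbb F_q^t$. A second coin leads either to the input $(v,y,s'+\sigma)$ or to $\mathrm{Split}(v,a,h_y,s')$.

**Split$(v,a,\ell,s)$.** The player writes $(a,s)=(a_0,s_0)+(a_1,s_1)$. Chance draws $c\in\{0,1\}$, and play moves to $\mathrm{Claim}(v_c,a_c,\ell,s_c)$.

Delete unreachable positions. The splits dominate the number of edges, which is $O(nq|\mathbb F'|^3Q^3)=O(n^7qQ^{15})$. The depth is $O(\log n)$, and all out-degrees are powers of two.

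Replace each non-sink by a binary tree. Then equalize path lengths by inserting choice vertices with two parallel outgoing edges. The result is normal, has depth $D=O(\log^2n)$, and has size $O(n^7qQ^{15}D)\le Q^{16}$.

### A.3 Parts (a) and (b)

Only the literal sinks depend on $\varphi$. A split lets the player hand any pair $(a,s)$ to either child. So every edge is traversed by a partial play with at most two draws of $y$ and $2\log_2n+O(1)$ coins. Such a play has probability $\Omega(1/(|\mathbb F'|n^3q^2))$, which is at least $Q^{-5}$.

The input $(v,y,s)$ can be reached for every $r$ and $j$ using one draw of $y$. This has probability at least $1/(2n^2q)\ge\alpha$. Whatever the player does, the first three coins lead to an input with probability $1/8$. This proves (a).

Suppose $z$ satisfies $\varphi$, and let $I_\sigma=\{(v,y,h_y(z_v)+\sigma)\}_{v,y}$. These sets have equal size and partition the inputs. The player picks $\sigma$, then $a=g_r(z)$, and then a literal of clause $j$ that $z$ satisfies. Afterwards the player maintains $(a,s)=(g_r(z_v),\ell(z_v))$ and answers $s'=h_y(z_v)$, which additivity permits. This proves (b).

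### A.4 Part (c)

Fix $\sigma$. Let $T_v$ be the set of pairs $(y,s)$ such that input $(v,y,s+\sigma)$ has loss below $\zeta$. Then $|T_v|<\alpha K\le nQ/q$.

We define lists from the leaves upward. At a leaf, $L_v$ consists of the two vectors supported on $v$. At an internal node, put
$$U_v=L_{v_0}+L_{v_1},\qquad L_v=\{z\in U_v:(y,h_y(z))\in T_v\text{ for at least }q/2\text{ values of }y\}.$$
Lemma 2 gives $|L_v|\le Q$, and hence $|U_v|\le Q^2$.

Two distinct vectors have equal fingerprints for fewer than $n$ values of $r$. So, for all but $n\cdot(Q^4/2)\cdot n=|\mathbb F'|/2$ values of $r$, the map $g_r$ is injective on every $U_v$. Fix such an $r$.

Call $\mathrm{Claim}(v,a,\ell,s)$ *false* if no $z\in L_v$ has $(g_r(z),\ell(z))=(a,s)$. Call $\mathrm{Split}(v,a,\ell,s)$ *false* if no $z\in U_v$ does. We show by induction that a false claim at height $d$ has loss at least $\zeta16^{-d}$.

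At a leaf the loss is 1. Let $d\ge1$ and put $\beta=8\zeta16^{-d}\le\zeta$. By additivity, every move at a false split produces at least one false claim. Hence a false split at height $d$ has loss at least $\beta$. Now consider a false claim at height $d$.

*Case one: the split with the same arguments is false.* It is reached with probability $1/2$, so the loss is at least $\beta/2$.

*Case two: that split is not false.* Then the unique $z\in U_v$ with $g_r(z)=a$ lies outside $L_v$. So $(y,h_y(z))\notin T_v$ for at least half of the values $y$. Fix such a $y$.

- If the player picks $s'=h_y(z)$, the input has loss at least $\zeta\ge\beta$.
- Otherwise $\mathrm{Split}(v,a,h_y,s')$ is false, by uniqueness of $z$.

Accounting for the two coins and the draw of $y$, the loss is at least $\beta/8=\zeta16^{-d}$. This completes the induction.

Thus false claims at $o$ have loss at least $\zeta/n^4$. In the opening, at most one $z\in L_o$ has $g_r(z)=a$. If there is none, every resulting claim is false. Otherwise, with probability at least $1/n$, chance draws a clause that $z$ violates. Then each pair $(i,b)$ gives either a literal sink of value 0 or a false claim.

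Averaging over $r$, the root has loss at least
$$\frac12\cdot\frac1n\cdot\frac12\cdot\frac{\zeta}{n^4}\ge\alpha\zeta.\qquad∎$$

## B From Formulas to Sample Complexity

The next two lemmas apply to both bandits and MDPs. Call a model $\mu$ *$\kappa$-confusable* if there is a finitely supported random model $\Lambda$ with two properties:

1. Each answer that is correct for $\mu$ is incorrect for $\Lambda$ with probability at least $1/2$.
2. For each way of playing one round, the KL divergence from the observation law under $\mu$ to that under $\Lambda$ has expectation at most $\kappa$.

**Lemma 3 (Change of Measure).** *If $\mu$ is $\kappa$-confusable and $N\le\log(1/\delta)/(20\kappa)$, then every $\delta$-correct algorithm has $\mathbb P_\mu(\tau\le N)<2/3$.*

*Proof.* Let $\mathcal E_\lambda$ be the event that $\tau\le N$ and the answer is incorrect for $\lambda$. Then $\mathbb P_\lambda(\mathcal E_\lambda)\le\delta$. By data processing, the KL divergence between the laws of the first $N$ rounds is at least $\mathbb P_\mu(\mathcal E_\lambda)\log(1/\delta)-\log2$. By the chain rule, its average over $\lambda\sim\Lambda$ is at most $\kappa N$.

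Suppose $\mathbb P_\mu(\tau\le N)\ge2/3$. Then the average of $\mathbb P_\mu(\mathcal E_\lambda)$ is at least $(2/3-\delta)/2\ge29/96$. Since $\log2\le\frac14\log(1/\delta)$, we obtain $\kappa N\ge\frac5{96}\log(1/\delta)$, a contradiction. ∎

**Lemma 4 (Reduction).** *Suppose that a problem, a model $\mu_\varphi$ and a number $\kappa\in[1/\mathrm{poly}(n),10^{-2}]$ are computable from $\varphi$ in polynomial time. Suppose $\mu_\varphi$ is $\kappa$-confusable whenever $\varphi$ is satisfiable. Unless NP ⊆ BPP, every efficient $\delta$-correct algorithm has*
$$\mathbb E_{\mu_\varphi}[\tau]\ge\frac{\log(1/\delta)}{100\kappa}$$
*for infinitely many unsatisfiable $\varphi$. The same holds with "satisfiable" and "unsatisfiable" exchanged.*

*Proof.* Suppose not. Choose an integer $N$ between $0.9$ and $1$ times $\log(1/\delta)/(20\kappa)$, and simulate $N$ rounds on $\mu_\varphi$. This takes polynomial time, with total variation error at most $0.01$.

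On satisfiable formulas, the algorithm stops with probability below $2/3$ by Lemma 3. On all but finitely many unsatisfiable formulas, it stops with probability above $3/4$ by Markov's inequality. Repetition gives a BPP algorithm for satisfiability. The other case is symmetric. ∎

## C Proof of Theorem 1

Let $f$ be the function computed by $C_\varphi$. Set $\epsilon=\alpha/6$ and $\mu=0$, and regress
$$F(\theta)=\max\Big\{f(\theta),\ 1-3\epsilon,\ \tfrac1K\textstyle\sum_k\theta_k\Big\}.$$
Lemma 1(a) gives $f(0)\le7/8$, so $F(0)=1-3\epsilon$. Also $F(\mathbf 1)=1$, so every answer has an alternative.

Suppose $\varphi$ is unsatisfiable. If fewer than $\alpha K$ coordinates of $\lambda$ exceed $1/2$, then Lemma 1(c) with $\zeta=1/2$ gives $F(\lambda)=1-3\epsilon$. So every alternative to the answer $1-3\epsilon$ has at least $\alpha K$ coordinates above $1/2$. Uniform weights give
$$T^*(\mu)\le8/\alpha\le8K^{2/t}.$$

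Suppose $\varphi$ is satisfiable. Let $\Lambda$ be the indicator vector of $I_\sigma$, with $\sigma$ uniform. Then $F(\Lambda)=1$, so no answer is correct for both $\mu$ and $\Lambda$. Each arm changes with probability $1/Q$, so $\mu$ is $\frac1{2Q}$-confusable.

Lemma 4 gives $\mathbb E_\mu[\tau]\ge Q\log(1/\delta)/50$ for infinitely many unsatisfiable formulas. Since $Q\ge K^{1-2/t}$ and $\epsilon\ge K^{-2/t}/6$, taking $t>2/\eta$ finishes the proof. ∎

## D Proof of Theorem 2

Let $N$ be the number of edges of the tower, and set $\zeta=N^{-2}$ and $J=Q^{t-2}$.

### D.1 Sparse Flows

**Lemma 5.** *One can compute in polynomial time vectors $c_1,\dots,c_L\in\{-1,0,1\}^N$, with $L\le3N$, such that:*

*(i) If $\varphi$ is satisfiable, some $x\in\Delta_N$ with at most $Q^{18}$ nonzero entries, each at most $1/2$, has $\langle c_l,x\rangle\le0$ for all $l$.*

*(ii) If $\varphi$ is unsatisfiable, every $x\in\Delta_N$ with $\langle c_l,x\rangle\le2\zeta$ for all $l$ has at least $J$ entries that are at least $\zeta$.*

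*Proof.* View $x$ as a flow on the edges. The constraints say that:

- inflow equals outflow at every vertex other than the root and the sinks;
- the two edges leaving a chance vertex carry equal flow;
- the inflow of each constant 0 is at most zero.

Each equality is written as two inequalities. There are $N/2$ non-sinks, so $L\le3N$.

For (i), follow the strategy of Lemma 1(b) in every copy and normalize its edge probabilities. It visits at most $\sum_{i<t}(K/Q)^i\le Q^2$ copies. Every play has at least two edges, so no entry exceeds $1/2$.

For (ii), suppose fewer than $J$ entries are at least $\zeta$. Give value 1 to the targets entered by such an edge and value 0 to the other targets. Let $\ell(v)$ denote the resulting loss of vertex $v$.

By Lemma 1(c) and induction on $i$, a subtower of $i$ levels with fewer than $(\alpha K)^i$ targets of value 1 has loss at least $\alpha^i$. Since $J\le(\alpha K)^t$, the root has loss at least $Q^{-2}$.

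Let $x_0$ be the outflow of the root, and consider the identity
$$\sum_{e=(v,v')}x_e\big(\ell(v')-\ell(v)\big)=\sum_v\ell(v)\big(\mathrm{in}(v)-\mathrm{out}(v)\big).$$
On the left, edges leaving a choice vertex contribute nonnegative terms, and each chance vertex contributes at least $-2\zeta$. So the left side is at least $-N\zeta$.

On the right, the root contributes at most $-Q^{-2}x_0$. The other non-sinks contribute at most $N\zeta$, the constants at most $2N\zeta$, and the targets at most $N\zeta$. Hence $x_0\le5Q^2/N$.

By approximate conservation, each of the $tD$ layers of edges carries flow at most $x_0+N\zeta\le6Q^2/N$. Since $N\ge Q^t$, the total flow is below 1, a contradiction. ∎

### D.2 The Game

Set $g=N^{-3}$, $u=N^{-4}$ and $\epsilon=N^{-7}$. The rows are the indices $k\in[N]$ and two identical *penalty* rows. The columns are a *hub*, one *partner* for each $k\in[N]$, and one column for each constraint. Each player has at most $m=1+N+L\le5N$ actions. The payoffs $(A,B)$ are:

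| | hub | partner of $k$ | other partners | constraint $l$ |
|---|---|---|---|---|
| row $k$ | $(0,0)$ | $(g,\frac12)$ | $(0,-1)$ | $(0,\frac{c_l(k)-\zeta}4)$ |
| penalty row | $(-1,0)$ | $(\frac12,0)$ | $(\frac12,0)$ | $(\frac12,0)$ |

**Satisfiable formulas.** Take $x$ from Lemma 5(i). Let $p$ draw $k\sim x$ and then recommend the hub or the partner of $k$, each with probability $1/2$.

Conditionally on a recommendation, every deviation costs the row player at least $g/2$. Deviating from the hub to a constraint column costs the column player at least $\zeta/4$. Every other column deviation costs at least $1/4$, using $x_k\le1/2$.

So $p$ stays correct whenever the entries of $B$ move by at most $\zeta/8$ and the entries of $A$ in recommended columns move by at most $g/4$. Sampling these entries in proportion to their inverse squared tolerances gives
$$T^*(\mu)\le\frac{32(Q^{18}+1)(N+2)}{g^2}+\frac{128m^2}{\zeta^2}=O\Big(\frac{Q^{18}N}{g^2}\Big).$$

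**Unsatisfiable formulas.** Define $\Lambda$ by changing $A$ as follows. Pick a uniform penalty row and a uniform row $k'\in[N]$, and raise all entries of both by $u$. Then *mark* each $k\in[N]$ independently with probability $2/J$. In row $k'$, raise the entry at each marked partner by a further $g$.

The expected KL divergence of any arm is at most
$$u^2+\frac{2g^2}{NJ}\le\kappa:=\frac{3g^2}{NJ}.$$
Let $p$ be correct for $\mu$. We show that it is incorrect for $\Lambda$ with probability at least $1/2$.

*Case one: some penalty row has mass at least $1/20$.* With probability $1/2$ the other penalty row is raised. Deviating to it then gains at least $u/20>\epsilon$.

*Case two: both penalty rows have mass below $1/20$.* Let $P=\sum_{k\in[N]}p_{k,\mathrm{hub}}$. Summing over $k$ the constraints for deviating to a penalty row gives
$$\tfrac12(0.9-P)-P-g\le N\epsilon,$$
so $P\ge1/4$. Put $x_k=p_{k,\mathrm{hub}}/P$. The constraints for deviating from the hub give $\langle c_l,x\rangle\le\zeta+16\epsilon\le2\zeta$.

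By Lemma 5(ii), at least $J$ rows have mass at least $\zeta/4$. With probability at least $1-(1-2/J)^{J-1}\ge1/2$, one such row $k\ne k'$ is marked. Under $\Lambda$, row $k'$ then exceeds row $k$ by at least $u$ in every column. Deviating from $k$ to $k'$ gains at least $u\zeta/4>\epsilon$.

Thus $\mu$ is $\kappa$-confusable. By Lemma 4, infinitely many satisfiable formulas have
$$\mathbb E_\mu[\tau]\ge\frac{NJ}{300g^2}\log(1/\delta)=\Omega(Q^{t-20})\,T^*(\mu)\log(1/\delta).$$
Since $m\le Q^{t+18}$, a large $t$ gives the theorem. ∎

## E Proof of Theorem 3

We work with costs, defined as one minus rewards. Set $\epsilon=Q^{-3}$.

The MDP $M_\varphi$ consists of an initial state, the tower, and a chain with one state in each later layer.

- At the initial state, the *safe* action costs $4\epsilon$ and leads to the chain. The other action *enters* the tower at its root.
- At a choice vertex, the two actions follow the two edges. At a chance vertex, both actions follow a uniform edge.
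- At a constant $b$, both actions cost $1-b$ and lead to the chain, unless the episode ends there.
- The targets lie in the last layer, and both actions cost 1 there.

All other costs are zero. We have $H=tD+2$ and $Q^t\le S\le Q^{t+18}$. The transitions do not depend on $\varphi$. The family consists of the MDPs $M_\varphi$ with $\varphi$ unsatisfiable.

### E.1 The Lower Bound

Let $\varphi$ be satisfiable. By Lemma 1(a), entering costs at least $8^{-t}\ge16\epsilon$. So the optimal cost is $4\epsilon$, and an $\epsilon$-optimal policy enters with probability at most $1/12$.

Draw $\sigma_1,\dots,\sigma_t$ independently and uniformly. Let $\Lambda$ give Bernoulli$(\epsilon)$ costs to the targets in $I_{\sigma_1}\times\dots\times I_{\sigma_t}$. By Lemma 1(b), its optimal cost is at most $\epsilon$. An $\epsilon$-optimal policy for $\Lambda$ therefore enters with probability at least $1/2$. In neither task is any answer correct for both models.

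A round observes at most one target, and each target changes with probability $Q^{-t}$. The expected divergence of a round is thus at most $Q^{-t}\log(1/\epsilon)\le Q^{1-t}/100$. Lemma 4 gives
$$\mathbb E[\tau]\ge Q^{t-1}\log(1/\delta)\ge S^{1-19/t}\log(1/\delta)$$
on infinitely many members of the family. The argument is unchanged if the learner knows the transitions or samples pairs directly.

### E.2 An Audit

Let $M$ be an arbitrary MDP on the same state space. We attach *statistics* to each word.

- For a copy, they are the mean costs at its non-input vertices and the probabilities of moving to the successors prescribed by the circuit, under each action.
- For a target, they are its two mean costs.

Let $\pi_0$ take the safe action and then always the first action. The two *safe statistics* are the mean cost of the safe action and the expected total cost of $\pi_0$.

Rounding the mean costs of the first action at the literal sinks of the top copy defines a formula $\psi$. Call a word *faithful* if its statistics are within $\epsilon/2$ of their values in $M_\psi$. Call $M$ *good* if:

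1. $\psi$ is unsatisfiable;
2. at each length $0,\dots,t$, less than an $\epsilon$ fraction of the words are unfaithful;
3. both safe statistics are within $\epsilon/2$ of $4\epsilon$.

**Lemma 6.** *If $M$ is good, then $\pi_0$ is $\epsilon$-optimal and the optimal cost is within $\epsilon$ of $4\epsilon$.*

*Proof.* Let $W(w)$ be the optimal cost-to-go in $M$ from the root of copy $w$, or from target $w$. Put $\zeta_i=\frac12(\alpha/2)^{t-i}$. Then
$$\zeta_i\ge\zeta_0=2^{-t-1}Q^{-2}\ge16(D+1)\epsilon.$$
Call a word $w$ of length $i$ *cheap* if $W(w)<\zeta_i$. Faithful targets are not cheap.

Let $w$ be a faithful copy of length $i$ with fewer than $\alpha K$ cheap children. Give input $k$ of $C_\psi$ the loss $\min\{1,W(wk)\}$. By Lemma 1(c), the root of $C_\psi$ has loss at least $\alpha\zeta_{i+1}=2\zeta_i$.

Now compare costs-to-go in $M$ with these losses, by backward induction. At a constant, the cost-to-go is at least the loss minus $\epsilon/2$. At a non-sink, each of the at most two prescribed successors loses at most $\epsilon/2$ of its probability. Costs-to-go are nonnegative everywhere and losses lie in $[0,1]$, so each layer adds an error of at most $\epsilon$. Hence
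$$W(w)\ge2\zeta_i-(D+1)\epsilon\ge\zeta_i,$$
and $w$ is not cheap.

Let $b_i$ be the fraction of cheap words of length $i$. We have $b_t\le\epsilon$ and, by Markov's inequality, $b_i\le\epsilon+b_{i+1}/\alpha$. Therefore $b_0\le2\epsilon\alpha^{-t}=2/Q<1$.

So the empty word is not cheap, and entering costs at least $16\epsilon$. Every policy then costs at least $3.5\epsilon$, while $\pi_0$ costs at most $4.5\epsilon$. ∎

**Lemma 7.** *There is a test using $O(Q^{33})$ episodes and one SAT query with two properties. It accepts each member of the family with probability at least $0.9$. It accepts each MDP that is not good with probability at most $0.1$.*

*Proof.* At each length $0,\dots,t$, draw $3/\epsilon$ uniform words. Estimate their statistics and the safe statistics, from $R=Q/\epsilon^2$ observations each.

By Lemma 1(a), each required pair is reached under the reference transitions by some policy with probability at least $\alpha^tQ^{-5}=Q^{-7}$. Dynamic programming finds such a policy. Play it for $2Q^7R$ episodes and keep the first $R$ observations of the pair. Reject if there are fewer.

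Round the estimates at the literal sinks of the top copy to obtain a formula $\hat\psi$. Accept if $\hat\psi$ is unsatisfiable and all estimates are within $\epsilon/4$ of their values in $M_{\hat\psi}$. The number of episodes is
$$O(\epsilon^{-1}\cdot Q^{16}\cdot Q^7R)=O(Q^{33}).$$

By Hoeffding's inequality and a union bound, the probability that some completed estimate errs by more than $\epsilon/4$ is at most $\mathrm{poly}(Q)\,e^{-Q/(8H^2)}=o(1)$. On a member of the family, a Chernoff bound shows that all estimates are completed with probability $1-o(1)$. This gives the first property.

Suppose the test accepts and its estimates are accurate. Then $\hat\psi=\psi$, conditions 1 and 3 hold, and every sampled word is faithful. If condition 2 fails, all sampled words are faithful with probability at most $e^{-3}$. This gives the second property. ∎

### E.3 The Upper Bound

If the state space and $\epsilon$ do not match those of the construction for any $n$, run the standard algorithm of Section 3.3. Otherwise, repeat the test $O(\log(S/\delta))$ times and take a majority, reducing both error probabilities to $\delta/S^2$.

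- On acceptance, return $\pi_0$ or the value $H-4\epsilon$, according to the task.
- On rejection, run the standard algorithm with risk $\delta/2$.

By Lemmas 6 and 7, this algorithm is $\delta$-correct on every MDP. On the family, rejection adds $(\delta/S^2)\cdot S\cdot\mathrm{poly}(H,1/\epsilon,\log(S/\delta))$ expected episodes, which is $O(1)$ for large $t$. Hence
$$\mathbb E[\tau]\le Q^{34}\log(1/\delta)\le S^{34/t}\log(1/\delta).$$
Also $\epsilon\ge S^{-3/t}$. A large $t$ proves both parts of the theorem. ∎

## F Proof of Theorem 4

After $s$ samples of every arm, intersect $\Theta^K$ with the box of radius
$$b_s=\sqrt{2\log(4Ks^2/\delta)/s}$$
around the empirical means. Stop when the oracle returns an answer for this box, or with an arbitrary answer if it is empty. The probability that some box misses $\mu$ is at most $\sum_s\delta/(2s^2)<\delta$. So the algorithm is $\delta$-correct.

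Write $T^*=T^*(\mu)$, assume it is finite, and note that $T^*\ge1/2$ because $\Theta\subseteq[-1,1]$. Some answer $x$ and weights $\omega$ attain at least $1/(2T^*)$ in the definition of $1/T^*$. Since the weights sum to one, every $\lambda\in\neg x$ satisfies
$$\|\lambda-\mu\|_\infty\ge\rho:=(T^*)^{-1/2}.$$

Take $s_0=\lceil CT^*\log(KT^*/\delta)\rceil$ with $C$ a large absolute constant. Then $b_s<\rho/2$ for all $s\ge s_0$. For such $s$, the algorithm has stopped unless some empirical mean errs by at least $\rho/2$. Therefore
$$\mathbb E_\mu[\tau]\le K\Big(s_0+\sum_{s\ge s_0}2Ke^{-s/(8T^*)}\Big)=O\big(KT^*\log(KT^*/\delta)\big).\qquad∎$$
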